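# LIPSCHITZIAN STABILITY OF NONSMOOTH NEWTON METHODS AND ITS COST IN ORDER OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider deterministic methods that solve a variational inclusion in $\mathbf R^n$ from values and generalized Jacobians of its normal map. The single-valued part of the inclusion is locally Lipschitz and the set-valued part is maximal monotone. A method is called stable if the sequence of all its evaluation points depends in a Lipschitz way on the starting point and the right-hand side. We construct a method that is stable at every strongly regular solution, given bounds for the Lipschitz moduli. It runs in cycles of fixed length, and from cycle to cycle it converges superlinearly under semismoothness and quadratically under strong semismoothness. We then prove that every method which is stable on all strongly monotone, strongly semismooth problems has, on some $C^2$ problem, R-order at most $(n+2)^{1/(n+1)}<2$ per evaluation. The bound is asymptotically exact: for normal maps whose difference from the identity has a fixed Lipschitz constant in $[1/4,1)$, the best order of a stable method on $C^2$ problems is $1+(1+o(1))(\ln n)/n$.

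**Keywords:** Newton's method, stability, semismoothness, variational inequalities, lower bounds.

## 1. INTRODUCTION

This paper concerns the dependence of Newton sequences on the data of the inclusion

$$v\in f(u)+F(u), \tag{1}$$

where $v\in\mathbf R^n$ is a parameter, $f:\mathbf R^n\to\mathbf R^n$ is locally Lipschitz and $F$ is maximal monotone. The example to keep in mind is the optimality condition of the problem

$$\min_u\,[\varphi(u)-\langle v,u\rangle]\quad\text{subject to } u\in C, \tag{2}$$

with $C$ closed and convex, for which $f=\nabla\varphi$ and $F=N_C$.

For $f$ of class $C^2$, Dontchev [6] studied the iteration that linearizes $f$ and leaves $F$ as it is. He considered the Newton map, which assigns to the starting point and the parameter the whole sequence of iterates, measured in the $l^\infty$ norm. Suppose that the solution map of (1) has a Lipschitzian localization, that is, the reference solution is strongly regular. Then the iteration converges quadratically, and the Newton map has a Lipschitzian localization too ([6], Theorems 5.2 and 5.3). These results were developed further in [2, 7].

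Each step of that iteration solves an inclusion containing $F$. The introduction of [6] mentions, and sets aside, the methods which linearize $F$ as well. Such methods require only linear equations to be solved and are now in wide use; see [8, 9, 11, 15], and [1, 17] for recent convergence results. Our question is how much of Dontchev's two theorems can be retained by a method of this kind.

We describe the linearization of $F$ through its resolvent $R=(I+\lambda F)^{-1}$, $\lambda>0$. Following Robinson [16], define the normal map

$$\Phi(x)=x-R(x)+\lambda f(R(x)). \tag{3}$$

The formulas $u=R(x)$ and $x=u+\lambda(v-f(u))$ match the solutions of (1) with those of $\Phi(x)=\lambda v$. Hence the solution map of (1) has a Lipschitzian localization exactly when $\Phi^{-1}$ has one. After rescaling $v$, we are left with the equation

$$\Phi(x)=v \tag{4}$$

and its solution map $\mathbf S=\Phi^{-1}$.

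The semismooth Newton method [11, 15] for (4) is $x_{k+1}=x_k-J(x_k)^{-1}(\Phi(x_k)-v)$, where $J(x)$ is a generalized Jacobian. Its Newton map need not even be continuous. For $\Phi(x)=x+\max\{x,0\}$ on the real line, $x_1=v$ when $x_0<0$ and $x_1=v/2$ when $x_0>0$. Contractive first-order iterations are stable, which is the setting for differentiating through nonsmooth solvers in [3], but in general they converge only linearly. We know of no earlier result that determines how far the two properties can be combined.

In Section 2 we show that stability and fast convergence are compatible under strong regularity alone. The method averages $n+2$ Newton steps taken from suitably rounded points and then applies a contraction. Its Newton map is Lipschitz continuous without any semismoothness assumption. Counted in cycles, it has the usual rates of the semismooth Newton method. If $\Phi-I$ is a contraction with a fixed modulus, a cycle needs $n+O(\ln n)$ evaluations.

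In Sections 3 and 4 we show that long cycles cannot be avoided. We consider all deterministic methods, with unlimited memory and arithmetic, which learn about $\Phi$ through values and Jacobians. Every evaluation point counts as an iterate, as it does in [6]. Suppose that the Newton map of such a method is Lipschitz on each strongly monotone, strongly semismooth problem, with a constant and a neighborhood that may depend on the problem. Theorem 4.1 then provides a $C^2$ problem, and parameters arbitrarily near the reference value, for which the R-order of the method is at most

$$q_n=(n+2)^{1/(n+1)}.$$

Since $q_n\le\sqrt3$, no such method has both properties established in [6], in any dimension. By Section 2 the bound is asymptotically exact (Corollary 4.1). The resulting order $1+(1+o(1))(\ln n)/n$ is also that of the classical secant and finite-difference methods [5, 14]. To leading order, then, stability cancels the whole advantage of having Jacobians.

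Several tools are borrowed. Gluing affine maps by a partition of unity goes back to Whitney [20]. The shifted grids of Lemma 2.1 are a version of the one-third trick of harmonic analysis, see [12]. Reusing a Jacobian to raise the order is Shamanskii's device, see [5, 14]. Building a hard problem in response to a method is the technique of [13]; see [10] for a recent hardness result for second-order methods on functions with Lipschitz gradients. Conditioning a Gaussian matrix on adaptively chosen products is standard in query lower bounds such as [4], and topological limits on deterministic rounding are studied in [19]. The new ingredient is Lemma 3.2. It shows that a stable method can use Jacobians only at countably many points, and that Brouwer's theorem yields a parameter for which $n$ consecutive evaluations miss the useful ones.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $B_r(x)$ is a closed ball, and $x^{(i)}$ is the $i$-th coordinate of $x$. The matrix $J(x)$ is a fixed but arbitrary limit of Jacobians of $\Phi$ at points of differentiability tending to $x$. We call $\Phi$ *semismooth* at $\bar x$ if

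$$\Phi(x)-\Phi(\bar x)-J(x)(x-\bar x)=o(\|x-\bar x\|),$$

and *strongly semismooth* there if the remainder is $O(\|x-\bar x\|^2)$. Directional differentiability is not needed. A sequence converges to $\bar x$ with *R-order at least* $q>1$ if $\|x_k-\bar x\|\le C\exp(-cq^k)$ for some $C,c>0$.

## 2. A LIPSCHITZ CONTINUOUS NEWTON MAP

**Definition 2.1** *A method is a sequence of everywhere defined Borel maps $A_k$. Applied to (4) from the point $x_0=x$, it generates*

$$x_{k+1}=A_k\big(v;\,x_0,\Phi(x_0),J(x_0);\dots;x_k,\Phi(x_k),J(x_k)\big).$$

*Its Newton map is $\mathbf N(x,v)=\{x_1,x_2,\dots\}$, with distances measured in the $l^\infty$ norm.*

Let $\Phi(x^*)=v^*$. By invariance of domain, $\mathbf S$ has a Lipschitzian localization at $(v^*,x^*)$ if and only if, for some $\kappa\ge1$,

$$\kappa^{-1}\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le\kappa\|x-x'\|\quad\text{for } x,x' \text{ near } x^*. \tag{5}$$

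In that case $\|J(x)^{-1}\|\le\kappa$ near $x^*$, and we write $\mathbf S(v)$ for the local solution.

Since $J$ may jump anywhere, we shall use it only at points which stand still when the data move a little. The first lemma supplies such points at every scale $r$.

**Lemma 2.1** *There exist maps $y_i:\mathbf R^n\times[0,\infty)\to\mathbf R^n$ and $\omega_i:\mathbf R^n\times(0,\infty)\to[0,1]$, $i=0,\dots,n+1$, and a constant $C$ bounded by a fixed power of $2n$, such that:*

*(a) $y_i$ is Lipschitz with constant $C$, and $\|y_i(x,r)-x\|\le Cr$;*

*(b) $\sum_i\omega_i=1$, and $\omega_i$ is locally Lipschitz with $\|\nabla\omega_i(x,r)\|\le C/r$ almost everywhere;*

*(c) every $(x,r)$ with $r>0$ has a neighborhood in which $y_i$ takes at most one value on the set where $\omega_i>0$.*

**Proof.** Put $N=n+2$ and $b=N+1$. For $r>0$ let $h_i=b^{\lfloor\log_b r-i/N\rfloor}$, so that $r/b^2<h_i\le r$. The hyperplanes $x^{(k)}\in h_i(\mathbf Z+i/N)$, $k=1,\dots,n$, divide $\mathbf R^n$ into cubes. Let $z_i(x,r)$ be the center of a cube containing $x$, and put

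$$\mu_i(x,r)=\min\Big\{\operatorname{dist}(\log_b r,\mathbf Z+i/N),\ \min_k\frac1r\operatorname{dist}\big(x^{(k)},h_i(\mathbf Z+i/N)\big)\Big\}.$$

The set where $\mu_i>0$ is a locally finite union of open boxes in the half-space $r>0$. On each box $h_i$ and $z_i$ are constant, $\|\nabla\mu_i\|\le2/r$, and $\mu_i$ tends to zero at the boundary.

We claim that $\max_i\mu_i\ge\gamma:=1/(2Nb^2)$. Let $h=\min_ih_i$, so that each $h_i$ equals $h$ or $bh$. Since $bi/N=i+i/N$, in both cases

$$h_i(\mathbf Z+i/N)\subset h(\mathbf Z+i/N).$$

For different $i$ the sets on the right are at least $h/N$ apart. Thus each coordinate of $x$ is closer than $h/(2N)$ to at most one of them. Likewise, $\log_br$ is closer than $1/(2N)$ to at most one of the sets $\mathbf Z+i/N$. This excludes at most $n+1$ of the $n+2$ indices, and any remaining index has $\mu_i\ge\gamma$.

Now set $y_i(x,0)=x$ and, for $r>0$,

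$$y_i=x+\min\{1,2\mu_i/\gamma\}(z_i-x),\qquad \omega_i=\frac{(\mu_i-\gamma/2)_+}{\sum_j(\mu_j-\gamma/2)_+}.$$

The denominator is at least $\gamma/2$ and $\|z_i-x\|\le\sqrt n\,r$, which gives (a) and (b). If $\mu_i(x,r)=0$, then $\omega_i$ vanishes near $(x,r)$. Otherwise $z_i$ is constant near $(x,r)$, and $y_i=z_i$ wherever $\omega_i>0$. This proves (c). □

We also need a way to keep Lipschitz constants from accumulating over the iterations.

**Definition 2.2** *A corrector with modulus $\theta<1$ and cost $L_0$ is a procedure which, for $(x,v)$ near $(x^*,v^*)$, evaluates $\Phi$ at $L_0$ points and returns a point $P(x,v)$. All these points must be Lipschitz functions of $(x,v)$ and must equal $x$ when $\Phi(x)=v$. In addition, $P$ must be Lipschitz in $x$ with constant $\theta$.*

If $\Phi-I$ is Lipschitz with constant $\theta<1$, then $P(x,v)=x-\Phi(x)+v$ is a corrector of cost one. In general a local grid search will do.

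**Lemma 2.2** *Under (5) there is a corrector with modulus $1/2$. The procedure, its cost and its Lipschitz constants depend only on $n$ and $\kappa$.*

**Proof.** For small $h>0$ and $v$ near $v^*$ put

$$a_z(v)=\big(\kappa\sqrt n-\|\Phi(z)-v\|/h\big)_+,\qquad P_h(v)=\frac{\sum_z a_z(v)z}{\sum_z a_z(v)},$$

where $z$ runs over the points of $h\mathbf Z^n$ in the neighborhood where (5) holds. The grid point nearest to $\mathbf S(v)$ has weight at least $\kappa\sqrt n/2$. Only points within $\kappa^2\sqrt n\,h$ of $\mathbf S(v)$ have positive weight, and their number is bounded in terms of $n$ and $\kappa$. Hence

$$\|P_h(v)-\mathbf S(v)\|\le\kappa^2\sqrt n\,h. \tag{6}$$

The derivative of $P_h$ is $\sum_z(z-P_h)\nabla a_z^T/\sum_za_z$ almost everywhere. Since $\|\nabla a_z\|\le1/h$, the map $P_h$ has a Lipschitz constant depending only on $n$ and $\kappa$.

Let $\eta=1/(6\kappa^3\sqrt n)$. Define $\pi(2^l,v)=P_{\eta2^l}(v)$ for integers $l$, interpolate linearly in the first variable, and put $\pi(0,v)=\mathbf S(v)$. By (6), $\pi$ is Lipschitz in its first variable with constant $3\kappa^2\sqrt n\,\eta=1/(2\kappa)$. Therefore

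$$P(x,v)=\pi(r,v),\qquad r=\|\Phi(x)-v\|,$$

is Lipschitz in $(x,v)$, has constant $1/2$ in $x$, and equals $x$ when $r=0$.

It remains to choose the evaluation points. The first is $x$, which gives $r$. If $2^l\le r\le2^{l+1}$, then $P(x,v)$ is determined by the values of $\Phi$ on $\eta2^l\mathbf Z^n\cap B_{3\kappa2^l}(x)$. Fix an integer $M\ge12\kappa/\eta$ and Lipschitz functions $\beta,\chi$ with values in $[0,1]$ such that

- $\beta=1$ on $[1,2]$ and $\beta=0$ outside $(1/2,4)$;
- $\chi(x)=1$ for $\|x\|\le3\kappa$ and $\chi(x)=0$ for $\|x\|\ge6\kappa$.

For every $e\in\{0,\dots,M-1\}^n$ and $j\in\{0,1,2\}$, evaluate $\Phi$ at

$$x+\sum_{l\equiv j\ (\mathrm{mod}\ 3)}\ \sum_{z\in\eta2^l(e+M\mathbf Z^n)}\beta(2^{-l}r)\,\chi(2^{-l}(x-z))\,(z-x).$$

The terms are nonzero on disjoint sets, have a common Lipschitz constant in $(x,r)$, and are $O(r)$. So these $3M^n$ points are Lipschitz functions of $(x,v)$ and equal $x$ when $r=0$. Every required grid point is among them. □

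Fix a corrector and integers $p\ge0$, $m\ge1$. One *cycle* of our method, started at $x$, consists of the following steps.

1. Evaluate $\Phi(x)$ and put $r=\|\Phi(x)-v\|$.
2. Evaluate $\Phi$ and $J$ at the points $y_i=y_i(x,r)$. With $\omega_i=\omega_i(x,r)$, form
$$w_0=\sum_i\omega_i\big[y_i-J(y_i)^{-1}(\Phi(y_i)-v)\big],\qquad H=\sum_i\omega_iJ(y_i)^{-1}.$$
3. Compute $w_{j+1}=w_j-H(\Phi(w_j)-v)$ for $0\le j<p$.
4. Apply the corrector $m$ times, starting from $w_p$. The result $T(x,v)$ starts the next cycle.

If $r=0$, all points of the cycle equal $x$. If a formula is undefined, which under (5) does not happen near $(x^*,v^*)$, it returns $x$. A cycle has $L=n+3+p+mL_0$ evaluation points. Listing them in order gives a method in the sense of Definition 2.1.

**Theorem 2.1** *For every $n$, $\kappa$ and $p$ one can choose the corrector, $m$, and a constant $\Lambda$ so that the following holds for every $\Phi$ satisfying (5).*

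*(i) For $(x,v)$ and $(x',v')$ near $(x^*,v^*)$, the corresponding sequences satisfy*

$$\|x_k-x_k'\|\le\Lambda\big(2^{-k/L}\|x-x'\|+\|v-v'\|\big)\quad\text{for all }k, \tag{7}$$

*and $x_k\to\mathbf S(v)$. In particular, $\mathbf N$ is Lipschitz near $(x^*,v^*)$.*

*(ii) Put $e_j=\|x_{jL}-\mathbf S(v)\|$. Then $e_{j+1}=o(e_j)$ if $\Phi$ is semismooth at $\mathbf S(v)$, and $e_{j+1}=O(e_j^2)$ if it is strongly semismooth there. If $\Phi$ has a Lipschitz derivative near $\mathbf S(v)$, then $e_{j+1}=O(e_j^{p+2})$, and $\{x_k\}$ has R-order at least $(p+2)^{1/L}$.*

*(iii) On the class of maps for which $\Phi-I$ has a given Lipschitz constant $\theta<1$, the corrector of cost one gives (i) and (ii) with*

$$L\le n+C_\theta\big(p+\ln(n+1)\big),$$

*where $C_\theta$ depends only on $\theta$.*

**Proof.** In this proof $C$ denotes constants bounded by a fixed power of $2\kappa n$. The residual $r$ is Lipschitz in $(x,v)$, hence so are the points $y_i$.

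Denote the bracket in step 2 by $W_i$. Then $\|W_i-x\|\le Cr$. Consider a small neighborhood of a pair $(x,v)$ with $r>0$. By Lemma 2.1(c), where $\omega_i>0$ the point $y_i$ is constant, and so are $\Phi(y_i)$ and $J(y_i)$. There $W_i$ is a fixed affine function of $v$ with slope at most $\kappa$. Since $w_0-x=\sum_i\omega_i(W_i-x)$, Lemma 2.1(b) shows that $w_0$ has local Lipschitz constant at most $C$. In the same way $H$ has local Lipschitz constant at most $C/r$, and $\|H\|\le\kappa$.

Put $\beta=1+\kappa^2$. Each iteration in step 3 multiplies the distance to $\mathbf S(v)$ by at most $\beta$, so $\|\Phi(w_j)-v\|\le C\beta^jr$. The local Lipschitz constants $\ell_j$ of $w_j$ on the set $r>0$ therefore satisfy

$$\ell_{j+1}\le\beta\ell_j+\kappa+C\beta^j,$$

whence $\ell_j\le C(2\beta)^j$. The function $w_j-x$ is $O(r)$, so it is continuous and vanishes where $r=0$. It follows that $w_j$ is Lipschitz with constant $C(2\beta)^j$ on a convex neighborhood of $(x^*,v^*)$.

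Let $\theta$ be the modulus of the corrector, and take the least $m\ge1$ with $\theta^mC(2\beta)^p\le1/2$. Near $(x^*,v^*)$ all points of the cycle are then Lipschitz functions of $(x,v)$, and

$$\|T(x,v)-T(x',v')\|\le\tfrac12\|x-x'\|+C'\|v-v'\|.$$

Since $T(x^*,v^*)=x^*$, the map $T(\cdot,v)$ sends a small ball $B_a(x^*)$ into itself when $C'\|v-v^*\|\le a/2$. By induction,

$$\|x_{jL}-x'_{jL}\|\le2^{-j}\|x-x'\|+2C'\|v-v'\|.$$

This gives (7). Taking $(x',v')=(\mathbf S(v),v)$, for which the sequence is constant, we obtain convergence.

For (ii), let $\bar x=\mathbf S(v)$. All points of the $j$-th cycle are within $O(e_j)$ of $\bar x$, and

$$W_i-\bar x=-J(y_i)^{-1}\big[\Phi(y_i)-\Phi(\bar x)-J(y_i)(y_i-\bar x)\big].$$

Thus $\|w_0-\bar x\|$ is $o(e_j)$ or $O(e_j^2)$, respectively. Step 3 increases the error by at most the factor $\beta^p$, and step 4 does not increase it. If $\nabla\Phi$ is Lipschitz near $\bar x$, then $H=\nabla\Phi(\bar x)^{-1}+O(e_j)$, and each iteration in step 3 multiplies the error by $O(e_j)$. This proves (ii).

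In case (iii), condition (5) holds with $\kappa=1/(1-\theta)$, and $L_0=1$. The bound for $L$ follows from the choice of $m$. □

**Corollary 2.1** *Let $\Phi$ be the normal map of (1). The following are equivalent:*

*(i) The solution map of (1) has a Lipschitzian localization at the reference point.*

*(ii) For some $\kappa$, the method of Theorem 2.1 satisfies an estimate of the form (7) near $(x^*,v^*)$.*

**Proof.** Only (ii) $\Rightarrow$ (i) remains. Take $x,x'$ near $x^*$, and put $v=\Phi(x)$, $v'=\Phi(x')$. Both sequences are constant. Letting $k\to\infty$ in (7) gives $\|x-x'\|\le\Lambda\|\Phi(x)-\Phi(x')\|$, and (5) follows. □

As an illustration, consider problem (2), where $R$ is the projection onto $C$. If $\varphi$ is strongly convex with a Lipschitz gradient, then $\Phi-I=-(I-\lambda\nabla\varphi)\circ R$ is a contraction for small $\lambda$. If in addition $\nabla^2\varphi$ is Lipschitz and $C$ is a polyhedron or the positive semidefinite cone, then $\Phi$ is strongly semismooth [8, 18]. Taking $p=0$, we obtain a Lipschitz Newton map together with quadratic convergence over cycles of $n+O(\ln n)$ evaluations, the implied constant depending on the condition number of $\varphi$. Strict complementarity is not required.

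## 3. THE USE OF JACOBIANS BY A STABLE METHOD

For the lower bound we demand stability on a small class of problems only. Let $\mathcal C$ consist of the $C^1$ maps $\Phi:\mathbf R^n\to\mathbf R^n$ which are $C^2$ outside the origin and satisfy

$$\Phi(0)=0,\qquad\|\nabla\Phi(x)-I\|\le\min\{\|x\|,1/4\}\quad\text{for all }x.$$

Every such map is a strongly monotone diffeomorphism and is strongly semismooth at every point. Moreover, $\frac34\Phi$ is the normal map (3) with $\lambda=1$, $f(u)=u/2$ and $R=2I-\frac32\Phi$. This $R$ is the resolvent of a maximal monotone map because $2R-I$ is nonexpansive. Since $f$ is linear, the iteration of [6] solves these inclusions in one step.

From now on $x^*=v^*=0$ and the starting point is $x_0=0$. We denote the iterates by $x_k(v;\Phi)$.

**Definition 3.1** *A method is stable on $\mathcal C$ if, for each $\Phi\in\mathcal C$, the map $v\mapsto\mathbf N(0,v)$ is Lipschitz in some neighborhood of $0$.*

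The constant and the neighborhood may depend on $\Phi$. We first make them uniform on a subclass. Let $\mathcal G_\delta$ be the set of $C^2$ maps $g$ with compact support in $\{0<\|x\|<\delta\}$ and with $\|\nabla g(x)\|\le\|x\|$ for all $x$.

**Lemma 3.1** *Let a method be stable on $\mathcal C$. Then there exist $\delta\in(0,1/4]$, $\Lambda\ge1$ and a $C^2$ map $\Phi_0\in\mathcal C$, equal to the identity on $B_\delta(0)$, such that*

$$\|x_k(v;\Phi)-x_k(v';\Phi)\|\le\Lambda\|v-v'\| \tag{8}$$

*for all $\Phi\in\Phi_0+\mathcal G_\delta$, all $v,v'\in B_\delta(0)$ and all $k$.*

**Proof.** Suppose not, and start with $\Psi_1=I$, $\delta_1=1/4$. Given $\Psi_j$ and $\delta_j$, the failure of the assertion for $(\delta_j,j,\Psi_j)$ provides $g_j\in\mathcal G_{\delta_j}$, points $v_j,v_j'\in B_{\delta_j}(0)$ and an index $k_j$ for which (8) fails with $\Lambda=j$ and $\Phi=\Psi_{j+1}:=\Psi_j+g_j$. Choose a positive $\delta_{j+1}<\delta_j/2$ smaller than the norm of every point of $\operatorname{supp}g_j$, and of every nonzero iterate with index at most $k_j$ in these two sequences.

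The supports of the $g_j$ are disjoint and accumulate only at the origin. Hence $\Psi=I+\sum_jg_j$ belongs to $\mathcal C$. At the iterates just mentioned, and at the origin, $\Psi$ has the same values and Jacobians as $\Psi_{j+1}$. Therefore

$$\|x_{k_j}(v_j;\Psi)-x_{k_j}(v_j';\Psi)\|>j\|v_j-v_j'\|\quad\text{for all }j.$$

As $v_j,v_j'\to0$, this contradicts stability. □

The next lemma is the main step. It limits the progress that a stable method can make in $n+1$ evaluations inside a ball it has not yet visited.

**Lemma 3.2** *For every $n$ and $\Lambda\ge1$ there is $c\in(0,1/2]$ with the following property. Let $\Psi$ be a $C^2$ map, $B=B_\sigma(a)$, $V=B_\sigma(\Psi(a))$, $0<\tau\le1$ and $k\ge0$. Call a map $g$ admissible if it is $C^2$, is supported in $B$, and has $\|\nabla g\|\le\tau$. Suppose that:*

*(a) for every admissible $g$ we have $\|\nabla(\Psi+g)-I\|\le1/4$, and all the maps $v\mapsto x_j(v;\Psi+g)$ are Lipschitz on $V$ with constant $\Lambda$;*

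*(b) $x_j(v;\Psi)\notin B$ for $j<k$ and $v\in V$.*

*Then there exist an admissible $g$ with $\|\nabla^2g\|\le\tau/\sigma$ and a parameter $v\in V$ such that $X=(\Psi+g)^{-1}(v)$ lies in $B_{\sigma/2}(a)$ and*

$$\|x_j(v;\Psi+g)-X\|\ge c\,\sigma\tau^{n+1}\quad\text{for }j=0,\dots,k+n.$$

**Proof.** Translating $x$ and $v$ and dividing both by $\sigma$ leaves Jacobians and $\Lambda$ unchanged. We may therefore assume $a=\Psi(a)=0$ and $\sigma=1$; the position of the starting point plays no role. Constants denoted by $C$ depend only on $n$.

*Step 1: a random perturbation.* Let $h=1/(32\sqrt n)$, $Q=[-8h,8h]^n\subset B_{1/4}(0)$ and $Z=Q\cap h\mathbf Z^n$. We use the parameters $v=\Psi(\alpha)$ with $\alpha\in Q$, all of which lie in $V$. Let $z(\alpha)$ be a point of $Z$ nearest to $\alpha$, chosen by a fixed Borel rule.

Take a smooth function $\psi$ equal to one on $[-1,1]^n$ and supported in $(-2,2)^n$. Write $\hat x=(1,x)\in\mathbf R^{n+1}$. Let $G_z$, $z\in Z$, be independent $n\times(n+1)$ matrices with independent standard Gaussian entries, and put

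$$g_z(x)=\varepsilon\,\psi\big((x-z)/h\big)\,G_z\hat x,\qquad g=\sum_{z\in Z}g_z,\qquad\Phi=\Psi+g.$$

All supports lie in $B_{1/2}(0)$. Choose $K=K(n)\ge1$ so that the event $E=\{\|G_z\|\le K\text{ for all }z\}$ has probability at least $1/2$. Then take $\varepsilon=c_0\tau$, with $c_0=c_0(n)>0$ so small that $16K\varepsilon\le h$ and, on $E$,

$$\|g\|\le h/8,\quad\|\nabla g\|\le\tau/2,\quad\|\nabla^2g\|\le\tau,\quad\|\nabla g_z\|\le\tau/10. \tag{9}$$

On $E$ the map $g$ is admissible, and the solution $X(\alpha)=\Phi^{-1}(\Psi(\alpha))$ satisfies

$$\|X(\alpha)-\alpha\|\le2\|g(\alpha)\|\le h/4. \tag{10}$$

The method can be run with the values of $\Phi$ and any matrix field $J$ in place of $\nabla\Phi$. Denote the resulting points by $x_j(v;\Phi,J)$. For $z=z(\alpha)$ put

$$J_z=\nabla\Phi-\nabla g_z,\qquad \xi_j(\alpha)=x_j(\Psi(\alpha);\Phi,J_z).$$

We call $\{\xi_j(\alpha)\}$ the *masked sequence*. In it the method sees $G_z$ through function values only.

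*Step 2: the masked sequence is slow for most $\alpha$.* Let $0<\eta\le1$. We claim that, for each fixed $\alpha$,

$$\Pr\Big(E\ \text{ and }\min_{k\le j\le k+n}\|\xi_j(\alpha)-X(\alpha)\|<(\eta\varepsilon)^{n+1}\Big)\le C\eta. \tag{11}$$

Write $z=z(\alpha)$, $G=G_z$, $v=\Psi(\alpha)$ and $X=X(\alpha)$. Condition on the other matrices, which we may assume to have norm at most $K$. By (b), the points $\xi_0,\dots,\xi_k$ are those generated for $\Psi$, so they do not depend on $G$.

For $0\le i\le n$ let $L_i$ be the span of $\hat\xi_k,\dots,\hat\xi_{k+i-1}$, with $L_0=\{0\}$. Let $\Pi_i$ be the orthogonal projector onto $L_i$, and let $\mathcal F_i$ be the $\sigma$-field generated by $G\hat\xi_k,\dots,G\hat\xi_{k+i-1}$. The points $\xi_k,\dots,\xi_{k+i}$ and the matrix $G\Pi_i$ are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the matrix $G(I-\Pi_i)$ is distributed as $G'(I-\Pi_i)$ with an independent standard Gaussian $G'$. This follows by induction: each new direction is determined by the past, and the restrictions of a Gaussian matrix to orthogonal subspaces are independent.

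Define

$$d_i(x)=\operatorname{dist}(\hat x,L_i)\quad(0\le i\le n),\qquad d_{n+1}(x)=\|x-\xi_{k+n}\|.$$

We have $d_0\ge1$ and $\|X-\xi_{k+i}\|\ge d_{i+1}(X)$. So (11) will follow from

$$\Pr\big(E\ \text{ and }\ d_{i+1}(X)<\eta\varepsilon\,d_i(X)\big)\le C\eta,\qquad i=0,\dots,n. \tag{12}$$

Condition on $\mathcal F_i$. We may assume $\|G\Pi_i\|\le K$, since otherwise $E$ does not occur. Let $\Phi_i$ be obtained from $\Phi$ by replacing $G$ with $G\Pi_i$, and put $X_i=\Phi_i^{-1}(v)$ and $d=d_i(X_i)$. These objects are now fixed. As in (10), $\|X_i-\alpha\|\le h/4$, and hence $d\le2$.

The ball $D=B_{2K\varepsilon d}(X_i)$ lies in $B_{h/2}(\alpha)$, where the cutoff in $g_z$ equals one. Thus

$$\Phi(x)=\Phi_i(x)+\varepsilon G(I-\Pi_i)\hat x\quad\text{and}\quad d/2\le d_i(x)\le2d\qquad\text{for }x\in D. \tag{13}$$

On $E$ we get $\|X-X_i\|\le2\|\Phi(X_i)-v\|\le2K\varepsilon d$, that is, $X\in D$. If $d=0$, the event in (12) is empty. If $d>0$, it implies that $X$ belongs to the fixed set

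$$\Sigma=\{x\in D\mid d_{i+1}(x)<2\eta\varepsilon d\}.$$

This set lies in a slab of width $C\eta\varepsilon d$. For $i=n$ this is clear. For $i<n$, take a unit vector $(\nu_0,\nu)$ orthogonal to $L_{i+1}$. On $\Sigma$ we have $|\nu_0+\langle\nu,x\rangle|<2\eta\varepsilon d\le1/4$ and $\|x\|\le1$. If $\Sigma$ is nonempty, this forces $\|\nu\|\ge3/8$, which gives the slab.

Consequently $\Sigma$ can be covered by $C\eta^{1-n}$ balls of radius $\eta\varepsilon d$ with centers in $D$. If $E$ occurs and $X$ lies in the ball with center $x$, then $\|\Phi(x)-v\|\le2\eta\varepsilon d$. By (13), $\Phi(x)$ is conditionally Gaussian with covariance $\varepsilon^2d_i(x)^2I$, and $d_i(x)\ge d/2$. The last inequality for $\Phi(x)$ therefore has probability at most $C\eta^n$. Summing over the balls proves (12), and hence (11).

Integrate (11) over $\alpha\in Q$. By Fubini's theorem there is a realization in $E$ for which the set

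$$\Omega=\Big\{\alpha\in Q\ \Big|\ \min_{k\le j\le k+n}\|\xi_j(\alpha)-X(\alpha)\|<(\eta\varepsilon)^{n+1}\Big\}$$

has measure at most $C\eta$. We fix this realization. The number $\eta$ will be specified in terms of $n$ and $\Lambda$ alone.

*Step 3: choice of the parameter.* Consider the true iterates

$$y_i(\alpha)=x_{k+i-1}(\Psi(\alpha);\Phi),\qquad i=1,\dots,n.$$

They are Lipschitz in $\alpha$ with constant $2\Lambda$. Let $Y$ be the set of points $y$ for which the closed set

$$Q_y=\{\alpha\in Q\mid y_i(\alpha)=y\text{ for some }i\}$$

has nonempty interior. Every $y\in Y$ equals $y_i(\alpha)$ for some $i$ and some $\alpha$ with rational coordinates. Hence $Y$ is countable.

Let $\operatorname{clip}$ be the projection of $\mathbf R$ onto $[-3h,3h]$, and define $\Gamma:Q\to\mathbf R^n$ by

$$\Gamma(\alpha)^{(i)}=\alpha^{(i)}+\operatorname{clip}\big(y_i(\alpha)^{(i)}-\alpha^{(i)}\big).$$

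For $\zeta\in[-h,h]^n$ the continuous map $\alpha\mapsto\zeta+\alpha-\Gamma(\alpha)$ sends $Q$ into itself. By Brouwer's theorem, $\Gamma(Q)\supset[-h,h]^n$.

The Lipschitz constant of $\Gamma$ is at most $C\Lambda$, so $\Gamma(\Omega)$ has outer measure at most $C\Lambda^n\eta$. We take $\eta=\eta(n,\Lambda)$ so small that this is less than $(2h)^n$. Since $Y$ is countable, there is $\zeta\in[-h,h]^n\setminus\Gamma(\Omega)$ none of whose coordinates is a coordinate of a point of $Y$.

Fix $\alpha$ with $\Gamma(\alpha)=\zeta$, and put $z=z(\alpha)$. Then $\alpha\notin\Omega$. If $y_i(\alpha)\in\operatorname{supp}g_z$, then $|y_i(\alpha)^{(i)}-\alpha^{(i)}|<3h$, so $y_i(\alpha)^{(i)}=\zeta^{(i)}$. Therefore the finite set

$$U=\{y_1(\alpha),\dots,y_n(\alpha)\}\cap\operatorname{supp}g_z$$

does not meet $Y$.

*Step 4: at this parameter the true and masked sequences agree.* Let $J=J_z$ on $U$ and $J=\nabla\Phi$ elsewhere. We first check that $v\mapsto x_j(v;\Phi,J)$ is Lipschitz on $V$. Take a smooth $\chi$ supported in the unit ball, equal to one near zero, with $0\le\chi\le1$ and $\|\nabla\chi\|\le2$. Given $v,v'\in V$ and $j$, put

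$$\tilde\Phi(x)=\Phi(x)-\sum_{y\in U}\chi\big((x-y)/s\big)\nabla g_z(y)(x-y).$$

Here $s>0$ is so small that the balls $B_s(y)$ are disjoint, lie in $B$, and contain no point $x_l(v;\Phi,J)$ or $x_l(v';\Phi,J)$, $l\le j$, other than their centers. By (9), $\tilde\Phi-\Psi$ is admissible. At all these points $\tilde\Phi=\Phi$ and $\nabla\tilde\Phi=J$. Up to index $j$ the two sequences are thus true sequences for $\tilde\Phi$, and (a) gives the Lipschitz estimate.

The sets $Q_y$, $y\in U$, are closed and nowhere dense, so the points $\alpha'\in Q$ outside their union are dense in $Q$. For such $\alpha'$ the true iterates with index less than $k+n$ avoid $U$; for indices below $k$ this follows from (b). Hence

$$x_j(\Psi(\alpha');\Phi,J)=x_j(\Psi(\alpha');\Phi)\quad\text{for }j\le k+n.$$

Both sides are continuous in $\alpha'$, so the equality also holds at $\alpha'=\alpha$.

At $\alpha$, every true iterate with index less than $k+n$ lies either in $U$ or outside $\operatorname{supp}g_z$. In both cases $J=J_z$ at that point. By induction on $j$,

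$$\xi_j(\alpha)=x_j(\Psi(\alpha);\Phi,J)=x_j(\Psi(\alpha);\Phi)\quad\text{for }j\le k+n.$$

Since $\alpha\notin\Omega$, the true iterates with $k\le j\le k+n$ are at distance at least $(\eta c_0\tau)^{n+1}$ from $X(\alpha)$. The earlier ones lie outside $B$, while $X(\alpha)\in B_{1/2}(0)$ by (10). The lemma follows with $v=\Psi(\alpha)$ and $c=\min\{1/2,(\eta c_0)^{n+1}\}$. □

## 4. THE ORDER OF STABLE METHODS

We now apply Lemma 3.2 at smaller and smaller scales. Recall that $q_n=(n+2)^{1/(n+1)}$.

**Theorem 4.1** *Let a method be stable on $\mathcal C$. Then there exist a $C^2$ map $\Phi\in\mathcal C$, parameters $v_t\to0$ and constants $C_t$ such that*

$$\|x_k(v_t;\Phi)-\Phi^{-1}(v_t)\|\ge\exp(-C_t\,q_n^k)\quad\text{for all }t\ge1\text{ and }k\ge0. \tag{14}$$

**Proof.** Take $\delta$, $\Lambda$ and $\Phi_0$ from Lemma 3.1, and $c$ from Lemma 3.2. For $t\ge1$ choose a point $a_{t,0}$ of norm $4^{-t}\delta$, and put $v_{t,0}=a_{t,0}$ and $\rho_{t,0}=\|a_{t,0}\|/4$. The balls $D_t=B_{\rho_{t,0}}(a_{t,0})$ are disjoint and lie in $\{0<\|x\|<\delta/2\}$. Also $\rho_{t,0}\le\|x\|$ on $D_t$.

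Starting from $\Psi=\Phi_0$, we modify the current map $\Psi$ in steps $i=1,2,\dots$. Step $i=2^{t-1}(2s+1)$, where $s\ge0$, is the $(s+1)$-st modification inside $D_t$. Before this step we shall have a ball $B_{\rho_{t,s}}(a_{t,s})\subset D_t$ and a parameter $v_{t,s}=\Psi(a_{t,s})$ such that

$$\|x_j(v_{t,s};\Psi)-a_{t,s}\|\ge\rho_{t,s}\quad\text{for }j<s(n+1). \tag{15}$$

For $s=0$ this condition is empty. The iterates appearing in (15) are called *recorded*. No later modification will have a recorded point in its support, so (15) stays valid once it is established.

Consider step $i$. Fewer than $M=(n+1)i^2$ points have been recorded so far. Put

$$r=\frac{\rho_{t,s}}{20\Lambda},\qquad\sigma=\frac r{2M},\qquad\tau=2^{-i}\sigma.$$

The ball $B_r(a_{t,s})$ contains $M$ disjoint closed balls of radius $\sigma$. One of them, say $B=B_\sigma(a)$, contains no recorded point. We verify the hypotheses of Lemma 3.2 for this ball, with $k=s(n+1)$.

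For $v\in V=B_\sigma(\Psi(a))$ we have

$$\|v-v_{t,s}\|\le\sigma+\tfrac54r\le2r=\frac{\rho_{t,s}}{10\Lambda}, \tag{16}$$

and in particular $V\subset B_\delta(0)$. The derivatives of all modifications made in $D_t$, including any admissible one at the present step, add up to at most $\sum_l2^{-l}\rho_{t,0}\le\|x\|$ on $D_t$. Thus $\Psi+g\in\Phi_0+\mathcal G_\delta$ for every admissible $g$, and hypothesis (a) follows from (8). By (8), (15) and (16), for $j<k$ and $v\in V$ the point $x_j(v;\Psi)$ is at distance at least $0.9\rho_{t,s}$ from $a_{t,s}$. This gives (b).

Lemma 3.2 provides a map $g_i$ with $\|\nabla^2g_i\|\le2^{-i}$, a parameter $v$ and a solution $X$. Replace $\Psi$ by $\Psi+g_i$ and set

$$v_{t,s+1}=v,\qquad a_{t,s+1}=X,\qquad\rho_{t,s+1}=c\,\sigma\tau^{n+1}. \tag{17}$$

Then (15) holds for $s+1$, and the new ball lies in $B$. The relation $v_{t,s+1}=\Psi(a_{t,s+1})$ persists until the next modification in $D_t$. This completes the step.

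The series $\Phi=\Phi_0+\sum_ig_i$ converges in $C^2$, and $\Phi\in\mathcal C$. Recorded points keep their values and Jacobians, so (15) holds with $\Phi$ in place of $\Psi$. Estimate (8) also holds for $\Phi$. Indeed, finitely many iterates meet only finitely many balls $D_t$, and discarding the modifications in the other balls leaves a member of $\Phi_0+\mathcal G_\delta$.

Fix $t$. The nested balls shrink to a point $\bar x_t\in D_t$, and $v_{t,s}\to v_t:=\Phi(\bar x_t)$ as $s\to\infty$. The radii decrease at least by half at each modification, so the construction and (16) give

$$\|\bar x_t-a_{t,s}\|\le\frac{\rho_{t,s}}{20},\qquad\|v_t-v_{t,s}\|\le\frac{\rho_{t,s}}{5\Lambda}.$$

Together with (8) and (15), this yields

$$\|x_j(v_t;\Phi)-\bar x_t\|\ge\rho_{t,s}/2\quad\text{for }j<s(n+1). \tag{18}$$

For fixed $t$ the step number $i$ grows linearly in $s$. Hence (17) gives

$$\ln(1/\rho_{t,s+1})\le(n+2)\ln(1/\rho_{t,s})+C_t'(s+1),$$

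and therefore $\ln(1/\rho_{t,s})\le C_t''(n+2)^s$. Taking $j=k$ and $s=\lfloor k/(n+1)\rfloor+1$ in (18) proves (14). Finally, $v_t\to0$ because $\bar x_t\in D_t$. □

The map $\Phi$ of Theorem 4.1 is not difficult in itself. The classical Newton method converges on it quadratically, from the origin, for all small $v$. The slowdown is caused by the requirement that the same method be stable on the rest of $\mathcal C$.

**Remark 4.1** *The conclusion also holds if the method satisfies (8), with one constant and one neighborhood, for all piecewise affine $\Phi$ with $\Phi(0)=0$ for which $\Phi-I$ has Lipschitz constant $1/2$. Indeed, finitely many values and Jacobians of a map in $I+\mathcal G_\delta$ can be matched by such a map: make it affine near the given points and interpolate on a fine regular triangulation. The conclusion of Lemma 3.1 then holds with $\Phi_0=I$, and nothing else about stability was used.*

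Fix $\theta\in[1/4,1)$. Consider the methods whose Newton map is Lipschitz near $(0,0)$ whenever $\Phi(0)=0$ and $\Phi-I$ has Lipschitz constant $\theta$. Let $q^*(n)$ be the supremum of the numbers $q$ for which one of these methods converges with R-order at least $q$ on every $C^2$ problem of this class, for all $(x,v)$ in a neighborhood of $(0,0)$ that may depend on the problem.

**Corollary 4.1** *We have $q^*(n)\le(n+2)^{1/(n+1)}<2$ for every $n$, and*

$$q^*(n)=1+(1+o(1))\frac{\ln n}{n}\quad\text{as }n\to\infty.$$

**Proof.** The class contains $\mathcal C$, so the upper bound follows from Theorem 4.1. For the lower bound apply Theorem 2.1(iii) with $p=\lceil n/\ln n\rceil$. Then $L\le(1+o(1))n$ and $\ln(p+2)=(1+o(1))\ln n$, and the R-order is at least $(p+2)^{1/L}$. □

**Corollary 4.2** *Let a method be stable on $\mathcal C$. Suppose that, for every $C^2$ map in $\mathcal C$ and all sufficiently small $v$, the subsequence $\{x_{jL}\}$ converges quadratically to the solution. Then $L\ge(n+1)/\log_2(n+2)$.*

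**Proof.** Quadratic convergence gives $\|x_{jL}-\Phi^{-1}(v)\|\le C\exp(-c2^j)$. For large $t$ this is compatible with (14) only if $q_n^L\ge2$. □

We close with the limits of these results. On strongly semismooth problems with a fixed contraction modulus, Theorem 2.1 obtains a quadratic step from $n+O(\ln n)$ evaluations, so a logarithmic gap to Corollary 4.2 remains. Under (5) alone, the corrector of Lemma 2.2 makes the cycle length at least exponential in $n$. The lower bound is a worst-case statement in $v$. It does not cover randomized methods, methods whose auxiliary evaluation points are exempt from the stability requirement, or methods that use a formula for $F$, such as closed-form smoothing and the iteration of [6].
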